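# Accelerating the Substitution Procedure of Multiblock ADMM without Losing Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linearly constrained separable convex programs with $m$ blocks. They are solved by proximal Gauss–Seidel sweeps, followed by a substitution step that never increases the distance to any solution. The usual guarantee for such contractive methods is a constraint violation of $O(1/\sqrt t)$. We give a substitution procedure that is contractive at every iteration and attains the optimal order $O(1/t)$ for both the objective error and the constraint violation of the last predictor. It uses two sweeps per iteration, one with large and one with small parameters, and it needs exact block subproblems and objective values. With parameters of size $K$ and an error bound with constant $\kappa$, its complexity is $O((K+\kappa^2/K)\log(1/\varepsilon))$.

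We also show that such extreme parameters are necessary. Let the penalty be at most $K$, and let the proximal weight be at least the penalty and at least $1/K$, where $1\le K\le N$. Consider contractive methods whose primal and dual steps are nonnegative combinations of all directions computed so far. Their best worst-case violation after $N$ sweeps is $\Theta(1/\sqrt{KN})$. For nonlinearized sweeps, the lower bound holds for every deterministic contractive method that sees the problem only through the sweeps.

## 1. Introduction

We study the problem

$$
\min\Big\{F(x):=\sum_{i=1}^m\Theta_i(x_i)\ \Big|\ Ax:=\sum_{i=1}^mA_ix_i=b\Big\},\tag{1}
$$

where each $\Theta_i:\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex. Set constraints are included in $\Theta_i$. We assume that the set $\mathcal W^*$ of primal–dual solutions $w^*=(x^*,\lambda^*)$ is nonempty.

The alternating direction method of multipliers (ADMM) [1, 2] solves (1) for $m=2$, but its direct extension to $m\ge3$ can diverge [3]. One remedy is to treat the Gauss–Seidel sweep as a prediction and to correct it by a substitution procedure [4].

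Given $w=(x,\lambda)$, a penalty $\beta\ge0$ and a proximal weight $r>0$, the sweep is

$$
\begin{aligned}
\bar x_i&=\arg\min_{s}\Big\{\Theta_i(s)-\lambda^TA_is+\frac\beta2\Big\|\sum_{j<i}A_j\bar x_j+A_is+\sum_{j>i}A_jx_j-b\Big\|^2+\frac12\|s-x_i\|_{G_i}^2\Big\},\\
\bar\lambda&=\lambda-\beta(A\bar x-b),\qquad G_i=rI-\theta\beta A_i^TA_i .
\end{aligned}\tag{2}
$$

The number $\theta\in[0,1]$ is fixed. For $\theta=1$ the sweep is *linearized*, and each subproblem is a proximal step for $\Theta_i$.

Chao, Zhao and Liang [5] follow a sweep of this kind by a step along a descent direction of the Euclidean distance to the solutions. Their method is *contractive*:

$$
\|w^{k+1}-w^*\|\le\|w^k-w^*\|\qquad\text{for all }k\text{ and all }w^*\in\mathcal W^*.\tag{3}
$$

They obtain $\min_{k\le t}\|w^k-\bar w^k\|^2=O(1/t)$, and hence a constraint violation of $O(1/\sqrt t)$. Property (3), also called Fejér monotonicity, underlies a large part of splitting theory [6]. The order $1/\sqrt t$ is known to be sharp for the last iterate of classical ADMM [7].

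The optimal order for first-order methods is $1/t$ [8]. It is attained without averaging by smoothing and momentum schemes [9–11] and by anchoring [12]. Under an error bound, restarts reduce the dependence on the condition number from quadratic to linear [13]. To our knowledge, none of these analyses gives (3) for the points from which the subproblems are posed. This raises the question of whether contraction and acceleration are compatible.

Throughout, **every sweep starts from the current iterate** $w^k$. Without this rule one could run any fast method on trial points and move $w^k$ only rarely.

The norm in (3), unlike the norms in most analyses of ADMM, does not depend on $\beta$ or $r$. This feature of [5], shared by projective splitting [14], allows the parameters to change drastically from one sweep to the next. We show that the range of the parameters determines the rate.

- We construct a contractive method whose last predictor has objective error and constraint violation $O(1/t)$ (Theorems 1–3). Under an error bound with constant $\kappa$, a suitable fixed parameter gives the complexity $O(\kappa\log(1/\varepsilon))$ (Theorem 4). The usual contraction argument gives $O(\kappa^2\log(1/\varepsilon))$.
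- Suppose that $\beta\le K$ and $r\ge\max\{\beta,1/K\}$, with $1\le K\le N$. Among contractive methods that take nonnegative combinations of the sweep directions, the best violation after $N$ sweeps has exact order $1/\sqrt{KN}$ (Theorems 3 and 5). Thus, for fixed parameters, no such substitution improves the order obtained in [5], however much memory it uses. For $\theta=0$, the bound extends to all deterministic contractive methods that access the problem only through the sweeps (Theorem 6).

In contrast to [5], we do not replace a smooth part of $\Theta_i$ by its linearization, and we use the values of $F$ at the predictors.

Our merit function is a computable version of the smoothed duality gap [9, 15]. Descent on the self-centered form of this gap was considered in [16]. Cuts based on a known optimal value go back to Polyak [17], and restarted frictionless momentum appears in [18]. The new point in the upper bound is that two sweeps from the same point produce a cut deep enough to keep such momentum contractive.

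The closest lower bounds we know concern stationary methods with finite memory [19] and gradient descent–ascent with nonnegative steps [20]. Ours allows unlimited memory, adaptive weights, and different weights for the primal and dual variables.

Section 2 collects preliminaries. Section 3 presents the algorithm and proves convergence, and Section 4 gives its complexity. Section 5 proves the lower bound, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Variational Characterization of (1)

Let

$$
L(x,\lambda)=F(x)-\lambda^T(Ax-b),\qquad \mathcal T(x,\lambda)=(\partial F(x)-A^T\lambda,\ Ax-b).
$$

The operator $\mathcal T$ is maximal monotone, and $\mathcal W^*=\mathcal T^{-1}(0)$. If $F^*$ is the optimal value, then

$$
L(x^*,\lambda)=F^*\le L(x,\lambda^*)\qquad\text{for all }x,\ \lambda\text{ and }w^*\in\mathcal W^*.\tag{4}
$$

### 2.2. Some Notations

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. The constants in $O(\cdot)$ are also absolute.

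Let $U$ be the block upper triangular matrix with $U_{ij}=A_i^TA_j$ for $j>i$ and $U_{ii}=\theta A_i^TA_i$. The *primal and dual directions* of the sweep (2) are

$$
p=(rI-\beta U)(x-\bar x),\qquad q=A\bar x-b.\tag{5}
$$

We assume throughout that the problem is *normalized*:

$$
\|A\|\le1,\qquad\|U\|\le1.\tag{6}
$$

This holds if $\sum_i\|A_i\|^2\le1$, so it can be arranged by rescaling the constraint.

**Lemma 1.** *We have $(p,q)\in\mathcal T(\bar x,\bar\lambda)$.*

*Proof.* The optimality condition of the $i$th subproblem is

$$
G_i(x_i-\bar x_i)-\beta A_i^T\sum_{j>i}A_j(x_j-\bar x_j)\in\partial\Theta_i(\bar x_i)-A_i^T\bar\lambda .
$$

The left-hand side is $p_i$. □

## 3. Algorithm and Convergence Analysis

**Algorithm A.** Choose $w^0$ and numbers $K_k$ with $1\le K_k\le K_{k+1}\le K_k+1$. Put $h_k=1/(16K_k)$ and $v^0=0$. Given $w^k$ and $v^k$, proceed as follows.

*Step 1 (two sweeps).* Run (2) from $w^k$ with $(\beta,r)=(K_k,16K_k)$. Call its primal output $y^k$ and its primal direction $p^k$.

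Run (2) again from $w^k$ with $(\beta,r)=(0,1/K_k)$. Call its primal output $z^k$ and its dual direction $q^k=Az^k-b$. Set $D_k=(p^k,q^k)$ and

$$
\Phi_k=\underbrace{L(y^k,\lambda^k)+\frac{K_k}2\|Ay^k-b\|^2}_{\varphi_k}-\Big(\underbrace{L(z^k,\lambda^k)+\frac{\|z^k-x^k\|^2}{2K_k}}_{\psi_k}\Big)+\frac34h_k\|p^k\|^2.\tag{7}
$$

*Step 2 (substitution procedure).* Put $u^k=v^k-\frac14h_kD_k$ and

$$
v^{k+1}=\begin{cases}u^k,&\text{if }\|u^k\|^2\le h_k\Phi_k/100,\\0,&\text{otherwise (a restart)},\end{cases}
\qquad w^{k+1}=w^k-h_kD_k+v^{k+1}.\tag{8}
$$

We first show that $-D_k$ is a descent direction for the distance to every solution. We then prove contraction, and finally convergence.

### 3.1. Verification of the Descent Direction

We drop the index $k$ and write

$$
a=Ay-b,\qquad d=x-y,\qquad e=d-hp.
$$

By (5), $e=Ud/16$. Hence $\|d\|\le\frac{16}{15}h\|p\|$, and

$$
\|e\|\le\frac{h\|p\|}{15},\qquad\langle p,d\rangle\ge\frac{14}{15}h\|p\|^2,\qquad\frac{\|d\|^2}{K}\le\frac{h\|p\|^2}{14}.\tag{9}
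$$

By Lemma 1, $p$ is a subgradient at $y$ of the augmented Lagrangian $L(\cdot,\lambda)+\frac K2\|A\cdot-b\|^2$. The point $z$ minimizes $L(\cdot,\lambda)+\|\cdot-x\|^2/(2K)$. By strong convexity,

$$
L(s,\lambda)+\frac{\|s-x\|^2}{2K}\ge\psi+\frac{\|s-z\|^2}{2K}\qquad\text{for all }s.\tag{10}
$$

**Lemma 2.** *We have $\Phi\ge0$ and*

$$
K\|a\|^2\le2\Phi,\qquad h\|D\|^2\le\tfrac32\Phi,\qquad K\|d\|^2\le C\Phi,\qquad\|x-z\|^2\le CK\Phi.\tag{11}
$$

*Moreover, for all $w^*\in\mathcal W^*$ and all $s$,*

$$
\langle D,w-w^*\rangle\ge\Phi,\tag{12}
$$

$$
L(y,\lambda)-L(s,\lambda)\le\Phi+C\sqrt{\Phi/K}\,\|x-s\|.\tag{13}
$$

*Proof.* Take $s=y$ in (10) and use (9). This gives

$$
\Phi\ge\frac K2\|a\|^2+\frac{\|y-z\|^2}{2K}+\frac23h\|p\|^2 .
$$

Since $\|q\|\le\|a\|+\|y-z\|$ and $K\ge1$, the bounds (11) follow.

The subgradient inequality for $p$ and (4) give

$$
\varphi+\langle p,x^*-y\rangle\le F^*\le L(z,\lambda^*)\le\psi+\langle q,\lambda-\lambda^*\rangle .
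$$

Thus $\langle D,w-w^*\rangle\ge\varphi-\psi+\langle p,d\rangle$, which is at least $\Phi$ by (9).

Finally, (10) implies $L(s,\lambda)\ge\psi-\|x-z\|\|x-s\|/K$. Together with $L(y,\lambda)\le\psi+\Phi$ and (11), this proves (13). □

### 3.2. Contractive Property

Put $S_0=0$. Let $S_{k+1}=0$ if iteration $k$ is a restart, and let $S_{k+1}=S_k+h_k\Phi_k/10$ otherwise.

**Theorem 1.** *For every $k$ and every $w^*\in\mathcal W^*$,*

$$
\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-\tfrac12h_k\Phi_k-2S_{k+1}.\tag{14}
$$

*In particular, Algorithm A is contractive.*

*Proof.* We first show by induction that $\langle v^k,w^*-w^k\rangle\ge S_k$. This is trivial at the start and after a restart. Otherwise $v^{k+1}=u^k$, and (12), (11) and the test in (8) give

$$
\begin{aligned}
\langle u^k,w^*-w^{k+1}\rangle&=\langle v^k,w^*-w^k\rangle+\tfrac14h_k\langle D_k,w^k-w^*\rangle+h_k\langle u^k,D_k\rangle-\|u^k\|^2\\
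&\ge S_k+\Big(\tfrac14-\sqrt{\tfrac3{200}}-\tfrac1{100}\Big)h_k\Phi_k\ \ge\ S_{k+1}.
\end{aligned}
$$

Next, (11) and (12) yield

$$
\|w^k-h_kD_k-w^*\|^2\le\|w^k-w^*\|^2-\tfrac12h_k\Phi_k .
$$

Combine these two estimates with the identity

$$
\|w^{k+1}-w^*\|^2=\|w^k-h_kD_k-w^*\|^2+2\langle v^{k+1},w^{k+1}-w^*\rangle-\|v^{k+1}\|^2 .\qquad\square
$$

### 3.3. Convergence Result

**Theorem 2.** *The sequence $\{w^k\}$ converges to a point of $\mathcal W^*$.*

*Proof.* By (14), the sequence is bounded and $\sum_kh_k\Phi_k<\infty$. Since $\sum_kh_k=\infty$, there is a subsequence on which $\Phi_k\to0$ and $w^k\to w^\infty$.

On this subsequence, (11) gives $y^k\to x^\infty$ and $Ax^\infty=b$. By (13) and lower semicontinuity, $L(x^\infty,\lambda^\infty)\le L(s,\lambda^\infty)$ for every $s$. Hence $w^\infty\in\mathcal W^*$. Applying (3) with $w^*=w^\infty$ shows that the whole sequence converges. □

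## 4. Iteration Complexity

By (14), $n$ iterations without a restart make progress of order $n^2$. We now show that restarts cannot be frequent unless $\Phi_k$ decreases.

Let $Z_k=\Phi_k+2\|v^{k+1}\|^2/h_k$. By (8), $\Phi_k\le Z_k\le\frac{51}{50}\Phi_k$.

**Lemma 3.** *There is an absolute constant $C_0$ such that*

$$
Z_{k+1}\le(1+C_0/K_k)Z_k.\tag{15}
$$

*If iteration $k+1$ is a restart, the right-hand side may be multiplied by $50/51$.*

*Proof.* Unprimed symbols refer to iteration $k$, and primed symbols to iteration $k+1$. Write $v=v^{k+1}=(v_x,v_\lambda)$. We have $K\le K'\le K+1\le2K$. By (8) and (11),

$$
\|w'-w\|=O(\sqrt{\Phi/K}).
$$

*Primal term.* We have $y'-y=v_x+e-d'$. The subgradient inequality for $p'$ and (11) give

$$
\begin{aligned}
\varphi'-\varphi&\le\langle p',y'-y\rangle-\langle a,\lambda'-\lambda\rangle+\tfrac12(K'-K)\|a\|^2\\
&\le\langle p',v_x\rangle+\langle p',e\rangle-\langle p',d'\rangle+C\Phi/K.
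\end{aligned}
$$

By (9), $\langle p',d'\rangle\ge\frac{14}{15}h'\|p'\|^2$. Also, since $h\le2h'$,

$$
\langle p',e\rangle\le\tfrac34h\|p\|^2+\tfrac2{675}h'\|p'\|^2 .
$$

*Dual term.* Let $\hat z$ minimize $L(\cdot,\lambda)+\|\cdot-x\|^2/(2K')$. The norm of the Yosida approximation is nonincreasing in its parameter, so $\|\hat z-x\|\le(K'/K)\|z-x\|$. The proximal map is nonexpansive, so $\|z'-\hat z\|\le\|x'-x\|+K'\|\lambda'-\lambda\|$. Hence $\|z'-x\|=O(\sqrt{K\Phi})$, and

$$
\frac{\|z'-x\|^2}{2K}-\frac{\|z'-x'\|^2}{2K'}\le\frac{\|z'-x\|^2}{2KK'}+\frac{\|z'-x\|\|x'-x\|}{K'}\le\frac{C\Phi}K .
$$

Now take $s=z'$ in (10), and use $\|q'-q\|\le\|z'-z\|$ and $\lambda'-\lambda=v_\lambda-hq$. Since $h\le1/K$, we obtain

$$
\begin{aligned}
\psi-\psi'&\le\langle q',v_\lambda\rangle-h\langle q',q\rangle-\frac{\|q'-q\|^2}{2K}+\frac{C\Phi}K\\
&\le\langle q',v_\lambda\rangle-\frac h2\|q'\|^2+\frac{C\Phi}K.
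\end{aligned}
$$

*Momentum term.* Since $u'=v-h'D'/4$,

$$
\frac{2\|u'\|^2}{h'}\le\frac{2\|v\|^2}{h}-\langle D',v\rangle+\frac{h'}8\|D'\|^2+\frac{\Phi}{50K}.
$$

Add the three estimates and $\frac34(h'\|p'\|^2-h\|p\|^2)$. The inner products with $v$ cancel, and so do the terms in $\|p\|^2$. The coefficient of $\|q'\|^2$ is negative. The coefficient of $h'\|p'\|^2$ is $\frac34-\frac{14}{15}+\frac2{675}+\frac18<0$. Therefore

$$
\Phi'+2\|u'\|^2/h'\le Z+C_0\Phi/K.
$$

Without a restart, the left-hand side equals $Z'$. With a restart, it is at least $\frac{51}{50}\Phi'=\frac{51}{50}Z'$. □

**Lemma 4.** *Let $J$ be a set of $n$ consecutive iterations, starting at $k_0$, on which $K\le K_k\le2K$. Put $R=\operatorname{dist}(w^{k_0},\mathcal W^*)$. Then*

$$
\min_{k\in J}\Phi_k\le CR^2\Big(\frac K{n^2}+\frac1n\Big).\tag{16}
$$

*Proof.* Let $\varepsilon>0$ be the minimum; if it is zero, there is nothing to prove. For $j\ge0$, let $J_j$ consist of the $k\in J$ with

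$$
\min_{k_0\le i\le k}\Phi_i\in[2^j\varepsilon,2^{j+1}\varepsilon).
$$

These sets are intervals that partition $J$. Let $n_j$ be the length of $J_j$.

On $J_j$ we have $\Phi_k\ge2^j\varepsilon$, and at its first index we have $\Phi_k<2^{j+1}\varepsilon$. By Lemma 3, $J_j$ contains at most $C(1+n_j/K)$ restarts. It therefore splits into at most $C(1+n_j/K)$ runs, each having no restart except possibly at its last iteration.

By (14), a run of length $l$ decreases the squared distance to any fixed solution by at least

$$
\frac15\cdot\frac{2^j\varepsilon}{32K}\Big(1+\frac{l(l-1)}2\Big)\ge\frac{c\,2^j\varepsilon\,l^2}{K}.
$$

Use the solution nearest to $w^{k_0}$, and sum over the runs. The Cauchy–Schwarz inequality gives

$$
R^2\ge\frac{c\,2^j\varepsilon\,n_j^2}{K+n_j}.
$$

Thus $n_j\le C\big(\sqrt{KR^2/(2^j\varepsilon)}+R^2/(2^j\varepsilon)\big)$. Summing over $j$ yields

$$
n\le C\big(\sqrt{KR^2/\varepsilon}+R^2/\varepsilon\big),
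$$

which implies (16). □

**Theorem 3.** *Let $w^*$ be the solution nearest to $w^0$, and put $R=\|w^0-w^*\|$.*

(a) *If $K_k=k+1$, then for every $t\ge0$,*

$$
\|Ay^t-b\|\le\frac{CR}{t+1},\qquad|F(y^t)-F^*|\le\frac{CR(R+\|\lambda^*\|)}{t+1}.
$$

(b) *If $K_k\equiv K\le3t$, and $k$ minimizes $\Phi_k$ over $0\le k<t$, then*

$$
\|Ay^k-b\|\le\frac{CR}{\sqrt{Kt}},\qquad|F(y^k)-F^*|\le\frac{CR(R+\|\lambda^*\|)}{\sqrt{Kt}}.
$$

*Proof.* By (3), $\|w^k-w^*\|\le R$ for all $k$. Take $s=x^*$ in (13), and use (4) and (11). This gives

$$
\|Ay^k-b\|\le\sqrt{2\Phi_k/K_k},\qquad0\le L(y^k,\lambda^*)-F^*\le\Phi_k+CR\sqrt{\Phi_k/K_k}.
$$

Also $F(y^k)=L(y^k,\lambda^*)+\langle\lambda^*,Ay^k-b\rangle$. It therefore suffices to bound $\Phi_k$.

In case (b), Lemma 4 gives $\Phi_k\le CR^2/t$.

In case (a), apply Lemma 4 to $J=\{\lfloor t/2\rfloor,\dots,t\}$ with $K=\lfloor t/2\rfloor+1$. Some $k\in J$ has $\Phi_k\le CR^2/(t+1)$. Since $t-k\le K$, (15) gives $\Phi_t\le e^{C_0}Z_k\le CR^2/(t+1)$. □

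**Theorem 4.** *Let $w^*$ and $R$ be as in Theorem 3, and let $K_k\equiv K$. Suppose that*

$$
\operatorname{dist}(w,\mathcal W^*)\le\kappa\operatorname{dist}(0,\mathcal T(w))\qquad\text{whenever }\|w-w^*\|\le R.\tag{17}
$$

*Then $\operatorname{dist}(w^k,\mathcal W^*)$ is at least halved in every $C(K+\kappa^2/K)$ iterations. For $\kappa\ge1$ and $K=\kappa$, it is reduced by a factor $\varepsilon\le1/2$ in $O(\kappa\log(1/\varepsilon))$ iterations.*

*Proof.* Drop the index $k$, and let $\hat w=(I+K\mathcal T)^{-1}w$. Then $\|\hat w-w^*\|\le R$, and (17) gives

$$
\operatorname{dist}(w,\mathcal W^*)\le(1+\kappa/K)\|w-\hat w\|.
$$

The definitions of $\varphi$ and $\psi$ imply

$$
\varphi\ge L(y,\hat\lambda)-\frac{\|\hat\lambda-\lambda\|^2}{2K},\qquad\psi\le L(\hat x,\lambda)+\frac{\|\hat x-x\|^2}{2K}.
$$

Since $(w-\hat w)/K\in\mathcal T(\hat w)$,

$$
L(y,\hat\lambda)-L(\hat x,\lambda)\ge\frac{\|w-\hat w\|^2-\langle x-\hat x,d\rangle}{K}.
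$$

Hence $\varphi-\psi\ge\|w-\hat w\|^2/(4K)-\|d\|^2/K$. By (9), $\Phi\ge\|w-\hat w\|^2/(4K)$. Therefore

$$
\operatorname{dist}(w^k,\mathcal W^*)^2\le8(K+\kappa^2/K)\Phi_k .
$$

Apply Lemma 4 with $n$ a large multiple of $K+\kappa^2/K$, and recall that the distance is nonincreasing. □

Condition (17) holds for some $\kappa$ whenever $\mathcal T$ is polyhedral [21]. This includes linear and convex quadratic programs.

## 5. A Matching Lower Bound

In this section $k$ counts sweeps. Sweep $k$ starts from $w^k$, uses the parameters $(\beta_k,r_k)$, and returns $\bar x^k$ and the directions $p^k,q^k$ of (5).

We call a run a *$K$-method* if

$$
0\le\beta_k\le K,\qquad r_k\ge\max\{\beta_k,1/K\},\tag{18}
$$

and

$$
x^{k+1}=x^k-\sum_{j\le k}c_{kj}p^j,\qquad\lambda^{k+1}=\lambda^k-\sum_{j\le k}c'_{kj}q^j,\qquad c_{kj},\,c'_{kj}\ge0.\tag{19}
$$

The parameters and weights may depend on the problem in any way. The class includes relaxed projections onto the intersection of any of the cuts $\{w:\langle(p^j,q^j),w-\bar w^j\rangle\le0\}$, and it allows nonnegative momentum.

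Algorithm A with $K_k\equiv K$ is a $K$-method, in which the first sweep of each pair is followed by a zero step. On the instance below, the direction used in [5] equals $(p^k,q^k)$, so that method is covered when its parameters satisfy (18).

**Theorem 5.** *Let $m\ge1$, $\theta\in[0,1]$, $N\ge1$ and $1\le K\le N$. There are a normalized instance of (1), with $F=0$ and $b=0$, and a point $w^0\ne0$, such that every contractive $K$-method satisfies*

$$
\|A\bar x^k-b\|\ge\frac{c\,\|w^0\|}{\sqrt{KN}},\qquad0\le k<N.
$$

Here $0\in\mathcal W^*$, so $\operatorname{dist}(w^0,\mathcal W^*)\le\|w^0\|$. Together with Theorem 3(b), this shows that $1/\sqrt{KN}$ is the exact order for $N\ge2$.

The proof represents the iterates by analytic functions. The nonnegative weights limit the growth of these functions near the positive real axis. Subharmonicity then prevents them from being small on the imaginary axis, which carries the spectrum of $\mathcal T$. We use standard facts on harmonic measure from [22, 23].

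### 5.1. The Instance

Put $\eta=c_1/\sqrt{KN}$, where the absolute constant $c_1\in(0,1/200]$ is chosen later. Let $\rho$ be the harmonic measure at $\eta$ of the complement of the segment $\{i\sigma:|\sigma|\le1/2\}$. We regard $\rho$ as a probability measure in $\sigma$. Let $\sigma_j$ and $\rho_j$ be the nodes and weights of its Gauss quadrature with $n=12N$ nodes.

Let $\Sigma=\operatorname{diag}(\sigma_j)$ act on $\mathbb C^n\cong\mathbb R^{2n}$. Take

$$
x_1=(u,e)\in\mathbb C^n\times\mathbb R,\qquad A_1=[\Sigma,\ 0],
$$

and let the other blocks be scalars with $A_i=0$. Put $F=0$ and $b=0$. Start from $u^0_j=\sqrt{\rho_j}$ and $\lambda^0_j=i\sqrt{\rho_j}$, with all other coordinates zero. Then $\|w^0\|^2=2$.

Since $p^k=-A^T\bar\lambda^k$, the other coordinates remain zero. Equations (2) and (19) give

$$
u^k_j=\sqrt{\rho_j}\,X_k(i\sigma_j),\qquad\lambda^k_j=i\sqrt{\rho_j}\,Y_k(i\sigma_j),\qquad\bar u^k_j=\sqrt{\rho_j}\,\bar X_k(i\sigma_j),
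$$

where $X_0=Y_0=1$ and, as functions of $\zeta\in\mathbb C$,

$$
\begin{aligned}
\bar X_k&=X_k+\frac{\beta_k\zeta^2X_k+\zeta Y_k}{r_k-(1-\theta)\beta_k\zeta^2},&\bar Y_k&=Y_k+\beta_k\zeta\bar X_k,\\
X_{k+1}&=X_k+\zeta\sum_{j\le k}c_{kj}\bar Y_j,&Y_{k+1}&=Y_k+\zeta\sum_{j\le k}c'_{kj}\bar X_j.
\end{aligned}\tag{20}
$$

Bars denote predictors, not complex conjugates. These functions are analytic for $|\zeta|<1$ and have nonnegative Taylor coefficients. By (18),

$$
|\bar X_k-X_k|,\ |\bar Y_k-Y_k|\le2K|\zeta|\,(|X_k|+|Y_k|)\qquad(|\zeta|\le\tfrac12).\tag{21}
$$

Put $\xi_k=X_k(\eta)$ and $\upsilon_k=Y_k(\eta)$. Both sequences are nondecreasing. Define $B_k>0$ and $\tau_k\ge0$ by

$$
\xi_k=B_ke^{\tau_k\eta},\qquad\upsilon_k=B_k^{-1}e^{\tau_k\eta}.
$$

**Lemma 5.** *For a contractive $K$-method and $k<N$,*

$$
\int(|X_k|^2+|Y_k|^2)\,d\rho\le18,\qquad\|A\bar x^k\|^2\ge\frac19\int\sigma^2|\bar X_k|^2\,d\rho,\qquad\tau_k\eta\le22N\eta+C.\tag{22}
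$$

*The integrands are evaluated at $i\sigma$.*

*Proof.* Let $f$ be one of $X_k$, $Y_k$ and $\zeta\bar X_k$. By induction in (20), $f$ is a polynomial of degree at most $4N$ multiplied by

$$
g(\zeta)=\prod_{j<N}\big(1-(1-\theta)\beta_j\zeta^2/r_j\big)^{-1}.
$$

We have $|g|\le(16/7)^N$ on $|\zeta|=3/4$, and $|g|\ge(4/5)^N$ on $|\zeta|\le1/2$. By Cauchy's estimates, the Taylor polynomial of $g$ of degree $7N$ has relative error at most $4(20/7)^N(2/3)^{7N}/2\le1/2$ on $|\zeta|\le1/2$. Hence there is a polynomial $P$ of degree at most $11N$ with

$$
\tfrac12|f|\le|P|\le\tfrac32|f|\qquad(|\zeta|\le\tfrac12).
$$

The quadrature is exact for $|P(i\sigma)|^2$. Thus the discrete and continuous squared norms of $f$ differ by a factor of at most $9$. Since $\|w^k\|^2\le\|w^0\|^2=2$, the first two assertions follow.

The Green function of the complement of the segment, with pole at infinity, equals $\operatorname{arsinh}(2\eta)\le2\eta$ at $\eta$. Subharmonicity therefore gives

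$$
\log|P(\eta)|\le22N\eta+\int\log|P|\,d\rho.
$$

Apply this to the polynomials associated with $X_k$ and $Y_k$, and use the first assertion. □

### 5.2. Growth near the Positive Axis

**Lemma 6.** *There is an absolute constant $a_0\in(0,1/4)$ with the following property. Let $M\ge1$, and suppose that $M^{-1}\le\xi_j/\upsilon_j\le M$ for all $j<k$. Let*

$$
\mathcal S=\{\zeta:\operatorname{Re}\zeta\ge16\eta,\ |\operatorname{Im}\zeta|\le a_0\operatorname{Re}\zeta\}.
$$

*Then, for $\zeta\in\mathcal S$ with $|\zeta|\le1/4$,*

$$
B_k^{-1}|X_k(\zeta)|+B_k|Y_k(\zeta)|\le C\exp\big(\tau_k\operatorname{Re}\zeta+CKM\tau_k|\zeta|^2\big).\tag{23}
$$

*Proof.* **Step 1: a delay equation.** Fix $\Lambda\in[16,1/(4\eta)]$. Put $\nu=1/\Lambda$ and $\zeta=\Lambda\eta\omega$, where $|\omega-1|\le1/2$.

Let $T=2\Lambda\eta\tau_k$. Divide $[0,T]$ into consecutive pairs of intervals with lengths

$$
\Lambda\log(\xi_{j+1}/\xi_j),\qquad\Lambda\log(\upsilon_{j+1}/\upsilon_j),\qquad j=0,\dots,k-1.
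$$

Intervals of length zero are ignored. Let $s_j$ be the start of pair $j$, and let $s_k=T$. Put $\varsigma=1$ on the first interval of each pair and $\varsigma=-1$ on the second.

Define $X(s)$ and $Y(s)$ by $X(0)=Y(0)=1$ and the following equations. On the first interval of pair $j$,

$$
\dot Y=0,\qquad\dot X=\omega\sum_{i\le j}\pi_{ji}\frac{\bar Y_i(\zeta)}{\bar Y_i(\eta)}-\nu X,\qquad\pi_{ji}=\frac{\eta c_{ji}\bar Y_i(\eta)}{\xi_{j+1}-\xi_j}.
$$

On the second interval, exchange the roles of $X$ and $Y$, using $c'_{ji}$ and $\upsilon_j$. The weights $\pi_{ji}$ are nonnegative, sum to one, and do not depend on $\omega$. Integration and (20) show that

$$
X(s_j)=X_j(\zeta)/\xi_j,\qquad Y(s_j)=Y_j(\zeta)/\upsilon_j .
$$

Put $\epsilon=9KM\Lambda\eta$. Applying (21) at $\zeta$ and at $\eta$ gives, for $i<k$,

$$
\Big|\frac{\bar Y_i(\zeta)}{\bar Y_i(\eta)}-Y(s_i)\Big|\le\epsilon\,(|X(s_i)|+|Y(s_i)|),\tag{24}
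$$

and the same holds with $X$ and $Y$ exchanged.

For $s$ in pair $j$, let $\ell_i(s)$ be the minimum of $1$ and the time within $[s_i,s]$ during which $\varsigma$ equals $-\varsigma(s)$. Put $\ell(s)=\sum_i\pi_{ji}\ell_i(s)$. Let $\chi$ solve $\dot\chi=\varsigma-\chi$ with $\chi(0)=0$, and set

$$
\Delta=\int_0^T(\chi^2+\ell)\,ds .
$$

Thus $\ell$ measures the delay, and $\chi$ measures the imbalance between primal and dual steps. We have $0\le\ell\le1$ and $|\chi|\le1$, and $\Delta$ does not depend on $\omega$. Finally, put $\alpha=(\omega-\nu)/2$ and $\gamma=(\omega+\nu)/2$.

**Step 2: complex $\omega$.** We claim that

$$
|X(T)|+|Y(T)|\le C\exp(T\operatorname{Re}\alpha+C\Delta+C\epsilon T).\tag{25}
$$

Let $P=(X+Y)e^{-\alpha s}$, $Q=(X-Y)e^{-\alpha s}$ and $H(s)=\sup_{[0,s]}(|P|+|Q|)$. Since $\operatorname{Re}\alpha>0$, all values of $|X|+|Y|$ up to time $s$ are at most $H(s)e^{s\operatorname{Re}\alpha}$.

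When $\varsigma=1$, the function $Y$ has changed since $s_i$ only while $\varsigma=-1$. Hence

$$
|Y(s)-Y(s_i)|\le C(\ell_i+\epsilon)He^{s\operatorname{Re}\alpha}.
$$

The case $\varsigma=-1$ is symmetric. Together with (24), this gives

$$
\dot P=-\varsigma\gamma Q+O((\ell+\epsilon)H),\qquad\dot Q=\varsigma\alpha P-\omega Q+O((\ell+\epsilon)H).
$$

Introduce

$$
\tilde P=P+\gamma\chi Q-\tfrac12\alpha\gamma\chi^2P,\qquad\tilde Q=Q-\alpha\chi P .
$$

The determinant of this change of variables is $1+\alpha\gamma\chi^2/2$, and $|\alpha\gamma|<0.6$. So the map and its inverse are uniformly bounded. On differentiating, the terms of first order in $\varsigma$ cancel, and we obtain

$$
\begin{aligned}
\dot{\tilde P}&=-\gamma(1+\omega)\chi\tilde Q+O((\chi^2+\ell+\epsilon)H),\\
\dot{\tilde Q}&=-\omega\tilde Q+O((|\chi|+\ell+\epsilon)H).
\end{aligned}
$$

Since $\operatorname{Re}\omega\ge1/2$, the function $V=|\tilde P|^2+|\tilde Q|^2$ satisfies

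$$
\dot V\le-|\tilde Q|^2+C|\chi||\tilde Q|H+C(\chi^2+\ell+\epsilon)H^2\le C(\chi^2+\ell+\epsilon)\sup_{[0,s]}V .
$$

Gronwall's inequality proves (25).

**Step 3: real $\omega$.** For $\omega\in[1/2,3/2]$ we claim that delay and imbalance reduce the growth:

$$
|X(T)|+|Y(T)|\le C\exp(\alpha T-c\Delta+C\epsilon T).\tag{26}
$$

Let $c_0=1/100$. Define $\mathcal X$ and $\mathcal Y$, both starting at $1$, as follows. When $\varsigma=1$, put

$$
\dot{\mathcal Y}=0,\qquad\dot{\mathcal X}=\max\{(1-c_0\ell)\omega\mathcal Y-\nu\mathcal X,\ 2c_0\mathcal X\}+\omega\epsilon(\mathcal X+\mathcal Y).
$$

When $\varsigma=-1$, exchange their roles.

Each function is nondecreasing and has relative growth rate at least $2c_0$ on its own intervals. Hence, when $\varsigma=1$,

$$
\mathcal Y(s_i)\le e^{-2c_0\ell_i}\mathcal Y(s)\le(1-c_0\ell_i)\mathcal Y(s),
$$

and symmetrically when $\varsigma=-1$. By (24) and induction over the intervals, $|X|\le\mathcal X$ and $|Y|\le\mathcal Y$.

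Put

$$
W=\mathcal X+\mathcal Y,\qquad\delta=(\mathcal X-\mathcal Y)/W,\qquad E=(\alpha+\gamma\delta^2)W^2.
$$

Here $|\delta|\le1$, $\alpha\ge7/32$ and $\nu\le1/16$, so $E$ is comparable to $W^2$. We have $\dot E=2(\alpha+\varsigma\gamma\delta)W\dot W$.

If the first term attains the maximum, then

$$
\dot W/W=\alpha-\varsigma\gamma\delta-\tfrac12c_0\ell\omega(1-\varsigma\delta)+\omega\epsilon,
$$

and therefore

$$
\frac{\dot E-2\alpha E}{W^2}=-2\gamma\omega\delta^2-c_0\ell\omega(\alpha+\nu\varsigma\delta-\gamma\delta^2)+O(\epsilon)\le-c(\delta^2+\ell)+C\epsilon .
$$

If the second term attains the maximum, then $\varsigma\delta\ge2/3$. In this case $\dot E\le(0.06+C\epsilon)W^2$, whereas $2\alpha E\ge0.09\,W^2$. So the same upper bound holds. Integrating gives

$$
\log W(T)\le C+\alpha T-c\int_0^T(\delta^2+\ell)\,ds+C\epsilon T.
$$

It remains to replace $\delta$ by $\chi$. In both cases above,

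$$
\dot\delta=(\varsigma-\delta)\dot W/W=\alpha\varsigma+O(|\delta|+\ell+\epsilon).
$$

Thus $f=\delta-\alpha\chi$ satisfies $f(0)=0$, $|f|\le2$ and $\dot f=-f+O(|\delta|+\ell+\epsilon)$. It follows that

$$
\frac d{ds}f^2\le-f^2+C(\delta^2+\ell+\epsilon).
$$

Hence $\int_0^T\chi^2\,ds\le C\int_0^T(\delta^2+\ell+\epsilon)\,ds$, and (26) follows.

**Step 4: interpolation.** For a suitable $C$, consider

$$
\omega\mapsto\log|X(T)|-T\operatorname{Re}\alpha-C(1+\epsilon T).
$$

This function is subharmonic on $|\omega-1|\le1/2$. It is at most $C\Delta$ there by (25), and at most $-c\Delta$ on the real diameter by (26).

In either half-disc, the harmonic measure of the semicircle at $1\pm ia$ is $O(a)$. So the function is nonpositive at $1\pm ia$ for $0\le a\le a_0$, where $a_0$ is absolute. The same holds for $Y$.

Given $\zeta\in\mathcal S$ with $|\zeta|\le1/4$, take $\Lambda=\operatorname{Re}\zeta/\eta$. Then

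$$
T\operatorname{Re}\alpha=\tau_k(\operatorname{Re}\zeta-\eta),\qquad\epsilon T=18KM\tau_k(\operatorname{Re}\zeta)^2,
$$

and (23) follows. □

### 5.3. Proof of Theorem 5

Let $\Omega=\{\operatorname{Re}\zeta>0,\ |\zeta|<1/4\}\setminus\mathcal S$. Let $\mu_\Omega$ be its harmonic measure at $\eta$. Let $\mu$ be the restriction of $\mu_\Omega$ to the imaginary axis, and write $|\mu|$ for its mass.

By domain monotonicity, $\mu\le\rho$. Comparison with the right half-plane shows that $\mu$ has density at most $1/(\pi\eta)$. Also $|\mu|\ge c$, because $\Omega$ contains the half-disc of radius $2\eta$.

Outside the circle $|\zeta|=32\eta$, the domain consists of two wedges of angle $\vartheta=\pi/2-\arctan a_0$. We use the Ahlfors–Beurling estimate [22, Section IV.6]. It states that if circular arcs of angle $\vartheta$ separate the base point from a boundary set at all radii between $s_0$ and $s$, then that set has harmonic measure at most $C(s_0/s)^{\pi/\vartheta}$.

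Applied to each wedge, the estimate gives $\mu_\Omega(|\zeta|\ge s)\le C(\eta/s)^{\pi/\vartheta}$. Since $\pi/\vartheta>2$,

$$
\int|\zeta|^2\,d\mu_\Omega\le C\eta^2.\tag{27}
$$

Suppose that the hypothesis of Lemma 6 holds for some $k<N$. On the circle $|\zeta|=1/4$ we have $|X_k(\zeta)|\le X_k(1/4)$, and likewise for $Y_k$. So, after enlarging $C$, (23) holds on all of $\partial\Omega$ off the imaginary axis.

The function $\log|X_k/B_k|-\tau_k\operatorname{Re}\zeta$ is subharmonic and vanishes at $\eta$. By (23) and (27),

$$
\int\log|X_k|\,d\mu-|\mu|\log B_k\ge-C(1+KM\tau_k\eta^2).\tag{28}
$$

The same inequality holds with $Y_k$ and $B_k^{-1}$ in place of $X_k$ and $B_k$. Since $\mu\le\rho$, (22) bounds both integrals from above by $9$. Hence there is an absolute constant $C_1>0$, independent of $M$ and $c_1$, with

$$
|\log B_k|\le C_1(1+KM\tau_k\eta^2).
$$

Fix $M=e^{4C_1}$. By (22) and $K\le N$,

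$$
KM\tau_k\eta^2\le CM(KN\eta^2+K\eta)\le2CMc_1.
$$

Choose $c_1$ so that this is at most $1$. Then $\xi_k/\upsilon_k=B_k^2\in[M^{-1},M]$. By induction, the hypothesis of Lemma 6 and this conclusion hold for every $k<N$.

We now repeat the argument for $\bar X_k$. At the base point, $\bar X_k(\eta)\ge\xi_k\ge M^{-1/2}e^{\tau_k\eta}$. On $\partial\Omega$ off the imaginary axis, (21) and (23) give

$$
\log|\bar X_k|-\tau_k\operatorname{Re}\zeta\le C+2K|\zeta|+CKM\tau_k|\zeta|^2 .
$$

By (27) and $K\eta\le1$, the right-hand side has bounded integral with respect to $\mu_\Omega$. Thus $\int\log|\bar X_k|\,d\mu\ge-C$.

The density bound gives $\int\log(|\sigma|/\eta)\,d\mu\ge-2/\pi$. By (22) and Jensen's inequality,

$$
9\|A\bar x^k\|^2\ge\int\sigma^2|\bar X_k|^2\,d\mu\ge|\mu|\,\eta^2\exp\Big(\frac2{|\mu|}\int\log\frac{|\sigma||\bar X_k|}{\eta}\,d\mu\Big)\ge c\eta^2 .
$$

Since $\eta=c_1/\sqrt{KN}$ and $\|w^0\|=\sqrt2$, the theorem follows. □

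### 5.4. Arbitrary Substitution Procedures

For nonlinearized sweeps, contraction itself forces the form (19) on our instance.

**Theorem 6.** *Let $\theta=0$. Consider a deterministic procedure that chooses parameters satisfying (18), and chooses its iterates, using only $w^0$ and the previous outputs $(\bar x^j,p^j,q^j,F(\bar x^j))$. Suppose that it is contractive on every normalized instance with a polyhedral objective. Then it obeys the lower bound of Theorem 5.*

*Proof.* Run the procedure on the instance of Section 5.1. Suppose that the steps leading to $w^k$ have the form (19). Then the coordinate $e$ and the blocks $i\ge2$ have remained zero.

Take any $w'=(x',\lambda')$, with $x'_1=(u',e')$, such that $e'\ne0$, $|e'|\ge\|u'\|$, and

$$
\langle p^j,x'\rangle\le0,\qquad\langle q^j,\lambda'\rangle\le0\qquad(j\le k).\tag{29}
$$

Put $g=-\Sigma u'/e'$. Define a second instance by replacing $A_1$ and $\Theta_1$ with

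$$
A_1'=[\Sigma,\ g],\qquad\Theta_1'(u,e)=\max\Big\{0,\ \max_{j\le k}\,e\langle g,\bar\lambda^j\rangle,\ \langle\lambda',\Sigma u+eg\rangle\Big\}.
$$

It is normalized, since $\|g\|\le1/2$.

By (29), $\Theta_1'(\bar u^j,0)=0$, and $(0,\langle g,\bar\lambda^j\rangle)$ is a subgradient at that point. This is exactly the subgradient required in the last coordinate of the optimality condition for sweep $j$. Hence sweeps $0,\dots,k$ return the same outputs on both instances, and the procedure chooses the same $w^{k+1}$.

At $x'_1$ we have $A_1'x_1'=0$ and $e'\langle g,\bar\lambda^j\rangle=\langle p^j,x'\rangle\le0$. So the last piece of $\Theta_1'$ is active, and $A_1'^T\lambda'\in\partial\Theta_1'(x_1')$. Thus $w'$ solves the second instance, and contraction gives

$$
\|w^{k+1}-w'\|\le\|w^k-w'\|.
$$

The same argument applies to every positive multiple of $w'$. Letting the multiple tend to infinity gives $\langle w^{k+1}-w^k,w'\rangle\ge0$.

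Conditions (29) do not involve $e'$. By taking convex combinations of large positive and negative values of $e'$, we extend this inequality to every $w'$ satisfying (29). Farkas' lemma now gives (19) for step $k$. By induction the run is a $K$-method, and Theorem 5 applies. □

The second instance also has $0$ as a solution. Therefore a known upper bound on $\operatorname{dist}(w^0,\mathcal W^*)$ does not help the procedure.

## 6. Conclusion

For problem (1), contraction is compatible with the optimal rate. Two sweeps from the same iterate, one with large and one with small parameters, give a cut that keeps a restarted momentum step contractive. The resulting method has a last-predictor rate of $O(1/t)$ for any number of blocks. With a suitable fixed parameter, its complexity under an error bound is linear in the condition number. Within the class (18)–(19), the best contractive rate after $N$ sweeps is $\Theta(1/\sqrt{KN})$ for $1\le K\le N$, so the parameters must be allowed to grow linearly to reach the order $1/N$.

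Two questions remain. Our upper bound does not cover sweeps in which a smooth part of $\Theta_i$ is accessed only through its gradient. Our lower bound does not cover steps outside the form (19) that use further information about $A$, such as projections onto the constraint set. We have not tested the algorithm numerically, and its constants have not been optimized.
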